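# Near-Optimal Server Selection in Fork-Join Queues with Renewal Arrivals and Independent Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delay of a Fork-Join (FJ) queue has no known closed form in general. Scheduling strategies are therefore usually chosen by minimizing an upper bound, which need not produce a small delay.

We show that the true delay can be optimized to any fixed accuracy. We assume renewal arrivals with a finite third moment and mutually independent servers with arbitrary stationary service times. For each deadline and accuracy we construct a finite list of upper bounds on the probability of missing the deadline. Each bound is a constant plus one term per server. For every set of servers, the best bound in the list is tight up to a factor $1+\varepsilon$ in deadline and in probability, and an additive error $\delta$. The length of the list does not depend on the number of servers, their service distributions or their loads.

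For iid service times with finite third moments, this yields randomized approximation schemes for choosing how many servers to use, and which ones, under arbitrary scaling and a budget constraint. In particular, the mean response time can be minimized within a factor $1+\varepsilon$. For a fixed arrival law and accuracy, the running time is polynomial in the pool size, in $1/(1-\rho)$ for the largest load $\rho$, and in the normalized third moments. Exact optimization is NP-hard, and the list must in general be exponentially long in a power of $1/\varepsilon$.

## I. Introduction

In a Fork-Join (FJ) system, each job is divided among several servers and is finished when its slowest task is. More servers make the tasks shorter but give the job more queues to wait for. When the servers differ, the scheduler must decide both how many to use and which ones.

KhudaBukhsh, Rizk, Frömmgen and Koeppl [1] formalized this decision. They model the benefit of parallelization by scaling the service times, and a strategy by a probability distribution over the number of servers used. Their analysis rests on the waiting time bound

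$$\mathrm P(W\ge\sigma)\le\sum_n e^{-\theta_n\sigma},\tag{1}$$

where $\theta_n$ is the decay rate of server $n$. Their optimal strategies minimize bounds derived from (1).

The bound (1) is easy to optimize because it is additive over the servers. However, it ignores that all queues see the same arrivals, and we will see that its minimizer can be worse than the best choice by an unbounded factor. The question behind [1] thus remains: can one efficiently find a strategy whose actual delay is nearly minimal? Simulation evaluates one set of servers, but there are exponentially many sets.

We answer this question for renewal arrivals and mutually independent servers. The main idea is to keep additivity but to use several bounds. The dependence created by the common arrivals turns out to be captured by a fixed finite list of additive bounds, however large and varied the pool is.

Our contributions are as follows. **(1)** A family of additive bounds on the waiting and response time distributions that is tight to any prescribed factor (Thm. 1). **(2)** Our main result: if the inter-arrival times have a finite third moment, a finite list of these bounds suffices for all pools of independent stationary servers at once, given a small slack in deadline and probability (Thm. 2). There is a similar list for the mean response time (Thm. 3). **(3)** Randomized approximation schemes for the true optimal server selection, for iid service times with finite third moments (Thm. 4). **(4)** Lower bounds showing that the dependence on the accuracy cannot be polynomial. This holds unconditionally for the list, and for deterministic algorithms unless P = NP (Thm. 5).

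Sect. II describes the model and the additive bounds, and Sect. III presents the finite lists. Sect. IV treats scheduling and Sect. V the lower bounds. We discuss related work in Sect. VI and conclude in Sect. VII. The proofs are in Sect. VIII.

## II. Additive bounds for heterogeneous Fork-Join systems

We write $[N]=\{1,\dots,N\}$ and $\mathbb 1(\cdot)$ for an indicator. The letter $C$ denotes absolute constants, which may change between occurrences. Constants in $O(\cdot)$ are also absolute.

### A. System description

There are $N$ work-conserving first-come first-served servers. We number the jobs $0,1,2,\dots$ backwards in time from a tagged job. The inter-arrival times $T=(T_1,T_2,\dots)$ are iid and nonnegative, with mean $a$ and variance $v^2>0$. Put $A_k=T_1+\dots+T_k$, and fix a finite number

$$\chi\ge \mathrm E|T_1-a|^3/v^3 .$$

Necessarily $\chi\ge1$. For Poisson arrivals of any rate one can take $\chi=2.5$.

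The service times $(X_{n,i})_{i\ge0}$ of server $n$ form a stationary sequence with values in $[0,\infty)$. These $N$ sequences are independent of each other and of $T$. Until Sect. IV we impose no moment or stability condition on them. The model includes heavy tails, independently modulated servers, and service rates drawn independently at random as in the hierarchical model of [1].

Suppose that jobs are split over a nonempty set $I\subseteq[N]$. The steady-state waiting and response times are, as in [1], [5],

$$W_I=\sup_{k\ge0}\Big\{\max_{n\in I}\sum_{i=1}^kX_{n,i}-A_k\Big\},\qquad R_I=\sup_{k\ge0}\Big\{\max_{n\in I}\sum_{i=0}^kX_{n,i}-A_k\Big\}.$$

We let $D_I$ stand for either one and write $D_I=\sup_k(M_k-A_k)$, where $M_k$ is the corresponding maximum of sums. With $D_n=D_{\{n\}}$ we have $D_I=\max_{n\in I}D_n$.

### B. Bounds on waiting and response times

Given the arrivals, the queues are independent. Hence

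$$\mathrm P(D_I\le\sigma\mid T)=\prod_{n\in I}F_{n,\sigma},\qquad F_{n,\sigma}:=\mathrm P(D_n\le\sigma\mid T).$$

A *gate* is a measurable function $\psi$ of $T$ with values in $[0,1]$. It defines the additive expression

$$U_\sigma(I,\psi)=c(\psi)+\sum_{n\in I}w_{n,\sigma}(\psi),\tag{2}$$

where, with the convention $0\cdot\infty=0$,

$$c(\psi)=\mathrm E[1-\psi+\psi\ln\psi],\qquad w_{n,\sigma}(\psi)=\mathrm E[\psi\ln(1/F_{n,\sigma})].$$

All terms are nonnegative. The constant involves only the arrivals, and the *weight* $w_{n,\sigma}(\psi)$ involves only the single queue $n$.

An *envelope* is a sequence $b=(b_k)_{k\ge0}$ in $[-\infty,\infty]$. The arrivals *respect* $b$ if $A_k\ge b_k$ for all $k$. A gate has *order* $r$ if

$$\psi=\frac1r\sum_{j=1}^r\mathbb 1(\text{the arrivals respect }b^j)$$

for some envelopes $b^1,\dots,b^r$. For $r=1$, expression (2) pays once for the event that the arrivals are too bursty. It charges the individual servers only outside that event.

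**Theorem 1.** *Consider the FJ system of Sect. II-A, a set $I$ and a deadline $\sigma\ge0$. Every gate satisfies $\mathrm P(D_I>\sigma)\le U_\sigma(I,\psi)$. For every integer $r\ge1$, some gate of order $r$ satisfies*

$$U_\sigma(I,\psi)\le(1+1/r)\,\mathrm P(D_I>\sigma).$$

The proof is given in Sect. VIII. In particular, a single well-chosen envelope always gives a bound that is tight within a factor of two.

**Example: Minimizing (1) can select the wrong servers.** Let the arrivals be Poisson with rate 1, and suppose that $s$ servers must be chosen from a pool of $2s$. Half of the pool is *steady*, with constant service time $1/2$. The other half is *volatile*, with iid service times equal to $\frac13\ln s$ with probability $1/s$ and to $0$ otherwise.

The rate $\theta_n$ in (1) is the positive root of $\mathrm E[e^{\theta X_{n,1}}]=1+\theta$. It lies in $(2,3)$ for a steady server. It exceeds $3$ for a volatile one, because $\mathrm E[e^{3X_{n,1}}]<2$. Thus (1) selects the volatile servers at every deadline $\sigma>0$.

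The steady queues all coincide, so choosing them gives $\mathrm P(W>\sigma)\le e^{-2\sigma}$. With the volatile servers, one of the last $k$ jobs has a long task with probability at least $1-e^{-k}$, and then $W\ge\frac13\ln s-A_k$. Hence $\mathrm P(W>\frac16\ln s)\to1$ as $s\to\infty$. Every fixed percentile of the selected system grows at least like $\ln s$, while the optimal one stays bounded.

## III. One finite list of bounds for all server pools

The gate in Thm. 1 depends on the set $I$, which the scheduler does not know in advance. In this section we remove that dependence.

### A. Tail probabilities

**Theorem 2.** *Consider renewal arrivals as in Sect. II-A. Let $\sigma\ge0$ and $\varepsilon,\delta\in(0,1/2]$. There is a list $\mathcal L$ of at most*

$$K=\exp\Big(C\varepsilon^{-5}\ln^7\frac{\chi}{\varepsilon\delta}\Big)\tag{3}$$

*gates, depending only on the inter-arrival law and on $\sigma,\varepsilon,\delta$, with the following property. For every finite set $I$ of independent servers with stationary service times,*

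$$\mathrm P\big(D_I>(1+\varepsilon)\sigma\big)\;\le\;\min_{\psi\in\mathcal L}U_{(1+\varepsilon)\sigma}(I,\psi)\;\le\;(1+\varepsilon)\,\mathrm P(D_I>\sigma)+\delta.\tag{4}$$

The proof, given in Sect. VIII, divides the past into three ranges.

1. In the recent past, the fluctuations of the arrivals are absorbed by the slack $\varepsilon\sigma$.
2. In the remote past, a system that meets its deadline must, with high probability, have a negative drift whose size does not depend on the servers (Lemma 4). One linear envelope then suffices.
3. Only $O(\ln(\chi/\varepsilon\delta))$ dyadic intervals lie in between. On each, every envelope can be rounded up to one of boundedly many at a small relative cost. This step holds for any step distribution of the random walk $A_k$ (Lemma 3).

**Interpretation of the list.** At a given deadline and accuracy, each server is summarized by a vector of at most $K$ weights. These vectors add when servers are combined. The miss probability is then determined, in the sense of (4), by the minimum of $K$ affine functions of their sum. The number $K$ depends on neither the pool size, the loads nor the deadline.

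### B. Mean response time

A family $\boldsymbol\psi=(\psi_\sigma)_{\sigma>0}$ of gates defines

$$\bar U(I,\boldsymbol\psi)=\int_0^\infty U_\sigma(I,\psi_\sigma)\,d\sigma.$$

This is again a constant plus one weight per server. By Thm. 1 it is an upper bound on $\mathrm E[R_I]$ for every $I$.

**Theorem 3.** *Consider renewal arrivals as in Sect. II-A. Let $\mu>0$ and $\varepsilon\in(0,1/2]$. There is a list $\bar{\mathcal L}$ of at most*

$$\bar K=\exp\big(C\varepsilon^{-6}\ln^8(\chi/\varepsilon)\big)\tag{5}$$

*families, depending only on the inter-arrival law, $\mu$ and $\varepsilon$, with the following property. For every finite set $I$ of independent servers with stationary service times and $\mathrm E[R_I]\le\mu$,*

$$\mathrm E[R_I]\le\min_{\boldsymbol\psi\in\bar{\mathcal L}}\bar U(I,\boldsymbol\psi)\le\mathrm E[R_I]+\varepsilon\mu .$$

The proof is given in Sect. VIII.

## IV. Scheduling under arbitrary scaling

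We now let the service times depend on the number of servers used. If $|I|=s$, server $n$ has iid service times distributed as $X_n^{(s)}$. The scaling of [1] is $X_n^{(s)}=X_n/s^\varphi$, but any dependence on $n$ and $s$ is allowed. Server $n$ is *eligible* at width $s$ if its load $\rho=\mathrm E[X_n^{(s)}]/a$ is below one. We assume that all mean service times are positive.

A *strategy* $f$ is a probability distribution on nonempty sets of eligible servers. As in [1, Sect. IV], the set is drawn once and then kept. Thus $\mathrm P_f(D>\sigma)=\sum_If(I)\,\mathrm P(D_I>\sigma)$, and similarly for $\mathrm E_f[R]$. A strategy is *admissible* if it meets the budget $\sum_If(I)|I|\le S^*$. We assume that an admissible strategy exists.

The algorithm is given $a$, $v$, $\chi$, the mean service times, and a number $\kappa$ that bounds

$$\frac1{1-\rho},\qquad\frac{\mathrm E[(X_n^{(s)})^3]}{(\mathrm E[X_n^{(s)}])^3},\qquad\frac{\mathrm E[T_1^3]}{a^3}$$

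for all eligible pairs $(n,s)$. We charge one step for a real arithmetic operation, a sample of a service or inter-arrival time, or a quantile of some $A_k$. For Poisson arrivals these are gamma quantiles.

**Theorem 4.** *In this setting there are randomized algorithms that achieve the following with probability at least $9/10$. Here $\varepsilon,\delta\in(0,1/2]$, and $K$ and $\bar K$ have the forms (3) and (5).*

*(a) Given $\sigma\ge0$, in time $K\cdot\mathrm{poly}(N,\kappa)$, find an admissible $\hat f$ with*

$$\mathrm P_{\hat f}\big(D>(1+\varepsilon)\sigma\big)\le(1+\varepsilon)\min_{f\text{ admissible}}\mathrm P_f(D>\sigma)+\delta .$$

*(b) In time $\bar K\cdot\mathrm{poly}(N,\kappa)$, find an admissible $\hat f$ with*

$$\mathrm E_{\hat f}[R]\le(1+\varepsilon)\min_{f\text{ admissible}}\mathrm E_f[R].$$

*In both cases $\hat f$ uses at most two sets. The same guarantees hold for choosing a single set of prescribed size $s$.*

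*(c) Suppose instead that jobs are sent in cyclic order to $g$ disjoint groups of $s$ servers, with eligibility and $\kappa$ defined from the inter-arrival time $A_g$ and with at least $gs$ eligible servers. The groups can be chosen so that their average miss probability satisfies the guarantee in (a) relative to the best choice of groups, in time $(g+1)^K\mathrm{poly}(N,\kappa)$.*

The proof is given in Sect. VIII.

**Near-optimal strategy.** For each width $s$ and each member of the list, estimate the weight of every server by simulating its queue alone. Select the $s$ servers with the smallest weights. Keep the selection with the smallest value of the bound, and then mix at most two widths to meet the budget. Thus one of boundedly many rankings of the servers is always nearly optimal.

**Optimization of a percentile.** Suppose that some admissible strategy misses the deadline $\sigma$ with probability at most $q$. With $\delta=\varepsilon q$, part (a) returns a strategy that misses $(1+\varepsilon)\sigma$ with probability at most $(1+2\varepsilon)q$. The running time is quasi-polynomial in $1/q$.

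## V. Limits on accuracy

The dependence on $\varepsilon$ above is exponential. It cannot be made polynomial, even for Poisson arrivals and bounded service times.

**Theorem 5.** *Consider Poisson arrivals and iid service times that take finitely many values in $[2,3]$.*

*(a) For explicitly given distributions and a prescribed size $s$, it is NP-hard to find a set that minimizes $\mathrm E[R_I]$, or one that minimizes $\mathrm P(W_I>1)$. It remains NP-hard to meet the corresponding guarantees of Thm. 4 when $\kappa=6$ and $1/\varepsilon$, $1/\delta$ are polynomial in $N$.*

*(b) For every sufficiently small $\varepsilon$ there is a pool, with arrival rate $\varepsilon$, for which the following holds. Any list of functions $I\mapsto c+\sum_{n\in I}w_n$ whose minimum satisfies (4) for all $I$, with $D=W$, $\sigma=1$ and $\delta=\varepsilon^2$, has at least $\exp(\varepsilon^{-1/5}/C)$ members.*

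The proof is given in Sect. VIII. Part (a) excludes a fully polynomial approximation scheme unless P = NP, and a randomized one unless NP ⊆ BPP. Part (b) applies to all additive bounds, whether or not they come from gates.

## VI. Related Work

Exact results for FJ queues are largely confined to two servers [2], [3]. For more servers, the classical bounds compare the system with independent queues or with deterministic arrivals [3], [4]. Martingales and network calculus give explicit tail bounds [5], [6], also for Markov-modulated systems [7]. Limit theorems are known for jobs that use a small part of a large pool [8] and for many servers in particular regimes [9], [10]. Stability with heterogeneous servers and redundancy is studied in [11]. These works do not give bounds of arbitrary accuracy that hold uniformly over pools and loads.

The closest work is [1], from which we take the scheduling model. Its bounds have closed forms, which ours in general do not. Server selection for coded storage in [12] also proceeds by minimizing an upper bound. The degree of parallelism is optimized in [13], [14] for identical cores and jobs described by speedup functions. We know of no earlier approximation scheme for selecting heterogeneous servers by their true FJ delay.

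Selecting random variables to optimize an expected extreme is studied in [15]–[17], with both hardness results and approximation schemes. The reduction behind Thm. 5(a) is in the spirit of that literature. The schemes there rely on independence of the variables, which fails for queues with common arrivals.

Several of our tools are borrowed. Restricting a union bound to a good event is Gallager's first bounding technique [18], and sample-path envelopes are standard in network calculus [19]. Summarizing a queue by additive quantities is the idea of effective bandwidths [20]. The inequality behind (2) is the Gibbs variational inequality, and averaging $r$ random envelopes is Maurey's sampling argument [21]. Minimizing a concave function by enumerating linear ones appears in [22]. Lemma 2 uses a Bernoulli decomposition of the kind discussed in [23]. The new element is that one finite list suffices for all FJ systems with the same arrivals.

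## VII. Conclusions

For renewal arrivals with a finite third moment and independent servers, boundedly many additive bounds determine the FJ delay to any fixed accuracy. Under the moment assumptions of Sect. IV, this makes the server selection problem of [1] approximable for the true delay.

The lists we construct are far too long for direct enumeration in practice, and we have not tried to optimize the exponents in (3) and (5). Every gate gives a valid bound, however, so a partial search still certifies the strategy that it returns. Our results do not cover dispatchers that observe the queues, or service times that are correlated across servers.

## References

[1] W. R. KhudaBukhsh, A. Rizk, A. Frömmgen, and H. Koeppl, "Optimizing Stochastic Scheduling in Fork-Join Queueing Models: Bounds and Applications," arXiv:1612.05486, 2016.

[2] L. Flatto and S. Hahn, "Two Parallel Queues Created by Arrivals with Two Demands I," *SIAM J. Appl. Math.*, vol. 44, 1984.

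[3] R. Nelson and A. N. Tantawi, "Approximate Analysis of Fork/Join Synchronization in Parallel Queues," *IEEE Trans. Comput.*, vol. 37, 1988.

[4] F. Baccelli, A. M. Makowski, and A. Shwartz, "The Fork-Join Queue and Related Systems with Synchronization Constraints: Stochastic Ordering and Computable Bounds," *Adv. Appl. Probab.*, vol. 21, 1989.

[5] A. Rizk, F. Poloczek, and F. Ciucu, "Stochastic Bounds in Fork-Join Queueing Systems under Full and Partial Mapping," *Queueing Systems*, vol. 83, 2016.

[6] M. Fidler and Y. Jiang, "Non-Asymptotic Delay Bounds for (k,l) Fork-Join Systems and Multi-Stage Fork-Join Networks," arXiv:1512.08354.

[7] W. R. KhudaBukhsh, S. Kar, A. Rizk, and H. Koeppl, "A Generalized Performance Evaluation Framework for Parallel Systems with Output Synchronization," arXiv:1612.05543.

[8] W. Wang, M. Harchol-Balter, H. Jiang, A. Scheller-Wolf, and R. Srikant, "Delay Asymptotics and Bounds for Multi-Task Parallel Jobs," arXiv:1710.00296.

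[9] D. Schol, M. Vlasiou, and B. Zwart, "Large Fork-Join Queues with Nearly Deterministic Arrival and Service Times," arXiv:1912.11661.

[10] D. Schol, M. Vlasiou, and B. Zwart, "Maximum Waiting Time in Heavy-Tailed Fork-Join Queues," arXiv:2211.02313.

[11] C. Gao, S. Iravani, and O. Perry, "Stability of Fork-Join Systems with Redundancy and Heterogeneous Servers," arXiv:2609.09237.

[12] Y. Xiang, T. Lan, V. Aggarwal, and Y.-F. R. Chen, "Joint Latency and Cost Optimization for Erasure-Coded Data Center Storage," *IEEE/ACM Trans. Netw.*, vol. 24, 2016.

[13] B. Berg, J.-P. Dorsman, and M. Harchol-Balter, "Towards Optimality in Parallel Scheduling," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 1, 2017.

[14] Z. Li, M. Harchol-Balter, and B. Berg, "Mean Field Optimal Core Allocation across Malleable Jobs," arXiv:2602.01411.

[15] D. Eppstein and G. Lueker, "The Minimum Expectation Selection Problem," arXiv:cs/0110011.

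[16] A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein, "Hitting the High Notes: Subset Selection for Maximizing Expected Order Statistics," arXiv:2012.07935.

[17] D. Segev and S. Singla, "Efficient Approximation Schemes for Stochastic Probing and Prophet Problems," arXiv:2007.13121.

[18] I. Sason and S. Shamai, "Performance Analysis of Linear Codes under Maximum-Likelihood Decoding: A Tutorial," *Found. Trends Commun. Inf. Theory*, vol. 3, 2006.

[19] M. Fidler and A. Rizk, "A Guide to the Stochastic Network Calculus," *IEEE Commun. Surveys Tuts.*, vol. 17, 2015.

[20] F. P. Kelly, "Notes on Effective Bandwidths," in *Stochastic Networks: Theory and Applications*, Oxford University Press, 1996.

[21] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[22] V. Goyal and R. Ravi, "An FPTAS for Minimizing a Class of Low-Rank Quasi-Concave Functions over a Convex Set," *Oper. Res. Lett.*, vol. 41, 2013.

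[23] M. Aizenman, F. Germinet, A. Klein, and S. Warzel, "On Bernoulli Decompositions for Random Variables, Concentration Bounds, and Spectral Localization," *Probab. Theory Relat. Fields*, vol. 143, 2009.

[24] A. Gut, *Probability: A Graduate Course*, Springer, 2013.

[25] R. Durrett, *Probability: Theory and Examples*, Cambridge University Press, 2019.

[26] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

## VIII. Appendix

**Remark 1.** We use four standard facts [24], [25].

(i) *Berry–Esseen.* The distribution function of $(A_m-am)/(v\sqrt m)$ is within $\chi/\sqrt m$ of the standard normal one.

(ii) *Kolmogorov's inequality, and Doob's inequality for the reverse martingale $A_k/k$:*

$$\mathrm P\Big(\max_{k\le m}|A_k-ak|>x\Big)\le\frac{mv^2}{x^2},\qquad \mathrm P\Big(\sup_{k\ge m}|A_k/k-a|>\eta\Big)\le\frac{v^2}{m\eta^2}.$$

(iii) *Marcinkiewicz–Zygmund.* Centered iid variables satisfy $\mathrm E|Y_1+\dots+Y_k|^3\le Ck^{3/2}\mathrm E|Y_1|^3$.

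(iv) *Maximal ergodic theorem.* If $(\xi_i)_{i\ge0}$ is stationary and integrable and $E=\{\sum_{i<k}\xi_i>0\text{ for some }k\ge1\}$, then $\mathrm E[\xi_0\mathbb 1(E)]\ge0$.

For an envelope $b$, write $p(b)=\mathrm P(A_k<b_k\text{ for some }k)$. This probability refers to the arrivals only, so $p(\mathbf b)$ is random when the envelope $\mathbf b$ is.

**Lemma 1.** *Let $\mathbf b$ be a random envelope, determined by the service times, with $\mathbf b_k\ge M_k-\sigma$ for all $k$. Then some gate of order $r$, built from possible values of $\mathbf b$, satisfies $U_\sigma(I,\psi)\le(1+1/r)\,\mathrm E[p(\mathbf b)]$.*

*Proof.* Put $F=\prod_{n\in I}F_{n,\sigma}$, so that

$$U_\sigma(I,\psi)=\mathrm E[1-\psi+\psi\ln(\psi/F)].\tag{6}$$

Let $G$ be the conditional probability, given $T$, that the arrivals respect $\mathbf b$. Respecting $\mathbf b$ implies $D_I\le\sigma$, so $G\le F$.

Build $\psi$ from $r$ independent copies of $\mathbf b$. Given $T$, the variable $r\psi$ is binomial with parameters $r$ and $G$. If $G>0$, the inequality $\ln x\le x-1$ bounds the integrand in (6) by $1-2\psi+\psi^2/G$. The conditional mean of this is

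$$1-2G+G+(1-G)/r=(1+1/r)(1-G).$$

If $G=0$, then $\psi=0$ and the integrand equals $1$, which obeys the same bound. Since $\mathrm E[1-G]=\mathrm E[p(\mathbf b)]$, the claim holds on average over the $r$ copies, and hence for some realization. ∎

**Proof of Theorem 1.** We have $\psi\ln(\psi/F)\ge\psi-F$, so (6) is at least $\mathrm E[1-F]=\mathrm P(D_I>\sigma)$. For the second claim, apply Lemma 1 to $\mathbf b_k=M_k-\sigma$, for which $\mathrm E[p(\mathbf b)]=\mathrm P(D_I>\sigma)$. ∎

**Lemma 2.** *Let $\beta,\gamma\in(0,1)$, and let $Y_1,\dots,Y_{L+1}$ be iid real variables with $\mathrm P(Y_1\ge u)\ge\gamma$. For all $z\in[-\infty,\infty]$,*

$$\mathrm P(Y_1+\dots+Y_{L+1}<z+u)\le\frac{\mathrm P(Y_1+\dots+Y_L<z)}{1-\beta}+e^{-\beta^2\gamma L/2}.$$

*Proof.* Write the law of $Y_1$ as $\gamma\nu_1+(1-\gamma)\nu_0$, where $\nu_1$ is its conditional law on $[u,\infty)$. Let $\pi_j$ be the probability that a sum of $j$ variables with law $\nu_1$ and $L-j$ with law $\nu_0$, all independent, is less than $z$.

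Let $B_l$ count the variables among $Y_1,\dots,Y_l$ that are drawn from $\nu_1$. Given $B_{L+1}=j+1$, removing one such variable shows that the event on the left has probability at most $\pi_j$. Moreover,

$$\mathrm P(B_{L+1}=j+1)=\frac{(L+1)\gamma}{j+1}\,\mathrm P(B_L=j).$$

The values $j+1\ge(1-\beta)(L+1)\gamma$ therefore contribute at most $(1-\beta)^{-1}\sum_j\pi_j\mathrm P(B_L=j)$, which is the first term. By Chernoff's bound, the remaining values of $B_{L+1}$ have probability at most $e^{-\beta^2\gamma L/2}$. ∎

We say that an envelope is *supported on* a set of indices if it equals $-\infty$ elsewhere.

**Lemma 3.** *Let $\beta,\xi\in(0,1/10]$, and let $L$ be the least power of two with $L\ge2\beta^{-4}\ln(1/\xi)$. For every power of two $t$ there is a family of at most $L^{3L}$ envelopes supported on $[t,2t)$ with the following property. For every envelope $b$ supported on $[t,2t)$, some member $b'$ satisfies*

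$$b'\ge b,\qquad p(b')\le(1+6\beta)\,p(b)+3\xi .$$

*Proof. Rounding at $L$ indices.* Let $q_j=(\xi/L)(1+\beta/L)^j$ for $j=0,1,\dots$, up to the first value that is at least $1$. There are at most $2+2L\beta^{-1}\ln(L/\xi)\le L^3$ such levels.

Given an index $k$ and a height $x$, take the least $j$ with $\mathrm P(A_k<x)\le q_j$, and put $x'=\sup\{y:\mathrm P(A_k<y)\le q_j\}$. Then $x'\ge x$. By left continuity,

$$\mathrm P(A_k<x')\le(1+\beta/L)\,\mathrm P(A_k<x)+\xi/L .$$

An envelope supported on at most $L$ fixed indices can thus be rounded up to one of at most $L^{3L}$ envelopes. Summing the increments over the indices, its violation probability $p$ grows to at most $(1+\beta)p+\xi$. This proves the lemma for $t\le L$.

*Reduction to $L$ indices.* Let $t>L$. Put $\ell=t/L$ and $t_i=t+i\ell$ for $0\le i<L$. For $0\le j\le\ell$ choose a quantile $u_j$ with

$$\mathrm P(A_j\le u_j)\ge1-\beta,\qquad\mathrm P(A_j\ge u_j)\ge\beta .$$

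Define $x_i=\max_{0\le j<\ell}(b_{t_i+j}-u_j)$. Consider the first $i$, if any, with $A_{t_i}<x_i$, and let $j$ attain this maximum. With conditional probability at least $1-\beta$, the next $j$ steps sum to at most $u_j$, and then $b$ is violated. Hence

$$\mathrm P(A_{t_i}<x_i\text{ for some }i)\le p(b)/(1-\beta).$$

Round the heights $x_i$ at the indices $t_i$ up to $x_i'$ as above. Then

$$P_1:=\mathrm P(A_{t_i}<x_i'\text{ for some }i)\le\frac{1+\beta}{1-\beta}\,p(b)+\xi .$$

Set $b'_{t_i+j}=x_i'+u_j$ for $0\le j<\ell$. Then $b'\ge b$, and $b'$ has at most $L^{3L}$ possible values.

*Bounding $p(b')$.* Let $u=\max_{0\le j<\ell}(u_j+u_{\ell-j})$. Splitting $A_\ell$ at the maximizing $j$ gives $\mathrm P(A_\ell\ge u)\ge\beta^2$.

Suppose that $b'$ is first violated at $t_i+j$. With conditional probability at least $1-\beta$, the next $\ell-j$ steps sum to at most $u_{\ell-j}$. Therefore

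$$(1-\beta)\,p(b')\le P_2:=\mathrm P(A_{t_i+\ell}<x_i'+u\text{ for some }i).$$

Now $P_1=\mathrm P(A_t<Z)$ and $P_2=\mathrm P(A_{t+\ell}<Z'+u)$, where

$$Z=\max_i\{x_i'-(A_{t_i}-A_t)\},\qquad Z'=\max_i\{x_i'-(A_{t_i+\ell}-A_{t+\ell})\}.$$

These two variables have the same law. They are independent of $A_t$ and of $A_{t+\ell}$, respectively. Apply Lemma 2 to sums over blocks of length $\ell$, with $\gamma=\beta^2$, and integrate over this common law. We obtain $P_2\le P_1/(1-\beta)+\xi$. Altogether,

$$p(b')\le\frac{1+\beta}{(1-\beta)^3}\,p(b)+\frac{\xi}{(1-\beta)^2}+\frac{\xi}{1-\beta}\le(1+6\beta)\,p(b)+3\xi .\qquad∎$$

**Lemma 4.** *Let $\zeta\in(0,1)$, $h\ge\chi v$ and $\eta=\zeta^3v^2/(30h)$. For every $I$, outside an event of probability at most $2\zeta$, the inequality $D_I\le h$ implies*

$$M_k-A_k\le2h-3\eta k\quad\text{for all }k\ge0 .$$

*Proof.* Let $m=\lceil9h^2/(\zeta v)^2\rceil\le10h^2/(\zeta v)^2$, so that $\zeta h/m\ge3\eta$. By Remark 1(i), any fixed interval of length $2h$ contains $A_m$ with probability at most

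$$\frac{2h}{v\sqrt{2\pi m}}+\frac{2\chi}{\sqrt m}\le\frac{3h}{v\sqrt m}\le\zeta .\tag{7}$$

For $i\le j$ let

$$V(i,j)=\max_{n\in I}\sum_lX_{n,l}-(A_j-A_i),$$

where the sum runs over $i<l\le j$ for waiting times and over $i\le l\le j$ for response times. This array is stationary, and $V(0,k)=M_k-A_k$. It is also subadditive: $V(i,k)\le V(i,j)+V(j,k)$ for $i\le j\le k$.

Call an index $i$ *good* if $V(i,j)\le h$ for all $j\ge i$ and $V(i,j)\le-h$ for all $j\ge i+m$.

We can write $\sup_{k\ge m}V(0,k)=Y-A_m$, with $Y$ independent of $A_m$. If $D_I\le h$ but $0$ is not good, then $-h<Y-A_m\le h$. By (7), this has probability at most $\zeta$.

Next let $E$ be the event that, for some $k\ge1$, fewer than $\zeta k$ indices in $[0,k)$ are good. Remark 1(iv), with $\xi_i=\zeta-\mathbb 1(i\text{ is good})$, gives $\mathrm P(\{0\text{ is good}\}\cap E)\le\zeta$.

It remains to prove the bound when $0$ is good and $E$ fails. The case $k=0$ is immediate, so fix $k\ge1$. Put $i_0=0$, and let $i_{l+1}$ be the first good index that is at least $i_l+m$. Let $i_q$ be the last of these below $k$. The intervals $[i_l,i_l+m)$, $l\le q$, cover all good indices in $[0,k)$, so $(q+1)m\ge\zeta k$. Subadditivity gives

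$$V(0,k)\le\sum_{l<q}V(i_l,i_{l+1})+V(i_q,k)\le-qh+h\le2h-\frac{\zeta hk}{m}.\qquad∎$$

**Proof of Theorem 2.** The left inequality in (4) follows from Thm. 1. We prove the right one.

*The three ranges.* Put $\zeta=\delta/10$ and $h=\max(\sigma,\chi v)$, and take $\eta$ from Lemma 4. Let $k_0$ be the largest power of two not exceeding $\max\{1,\zeta\varepsilon^2\sigma^2/(4v^2)\}$. Let $k_1$ be the least power of two with

$$k_1\ge v^2/(\zeta\eta^2)=900\,\zeta^{-7}h^2/v^2 .$$

Then $\eta k_1\ge2h$. By Remark 1(ii),

$$\mathrm P\big(|A_k-ak|>\varepsilon\sigma/2\text{ for some }k<k_0\big)\le\zeta,\tag{8}$$

$$\mathrm P\big(|A_k-ak|>\eta k\text{ for some }k\ge k_1\big)\le\zeta.\tag{9}$$

(If $k_0=1$, the event in (8) is empty.) We also have

$$k_0\le h^2/v^2\le\big(\chi^2+8/(\zeta\varepsilon^2)\big)k_0 .$$

Hence $[k_0,k_1)$ consists of $J$ dyadic intervals, where $1\le J=O(\Lambda)$ and $\Lambda=\ln(\chi/(\varepsilon\delta))$.

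*The list.* Let $\mathcal B$ consist of the constant envelope $+\infty$ and all envelopes of the following form.

- For $k<k_0$, the value is $ak-\varepsilon\sigma/2$.
- On each of the $J$ dyadic intervals, the envelope agrees with a member of the family in Lemma 3, for $\beta=\varepsilon/(18J)$ and $\xi=\zeta/(3J)$.
- For $k\ge k_1$, the value is $(a-\eta)k$.

Let $\mathcal L$ contain all gates of order $r=\lceil3/\varepsilon\rceil$ built from $\mathcal B$. This construction does not involve the servers. Since $L=O(\varepsilon^{-4}\Lambda^5)$,

$$\ln|\mathcal L|\le r\,(1+3JL\ln L)=O(\varepsilon^{-5}\Lambda^7).$$

*Rounding the service times.* Fix $I$. Call a realization of the service times *tame* if $M_k\le(a-\eta)k$ for all $k\ge k_1$. Lemma 4, (9) and $\eta k_1\ge2h$ give

$$\mathrm P(D_I\le\sigma,\text{ not tame})\le3\zeta .\tag{10}$$

For a given realization put $b_k=M_k-\sigma$, so that $p(b)$ is the conditional probability of $D_I>\sigma$. We choose $\mathbf b\in\mathcal B$ with $\mathbf b_k\ge M_k-(1+\varepsilon)\sigma$ for all $k$, as follows.

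If the realization is not tame, or if $p(b)\ge1-\zeta$, take $\mathbf b=+\infty$.

Otherwise (8) forces $b_k\le ak+\varepsilon\sigma/2$ for all $k<k_0$. This says that $M_k-(1+\varepsilon)\sigma\le ak-\varepsilon\sigma/2$, so the first range is dominated as required. Tameness gives the same for the last range. On each dyadic interval in between, round up the restriction of $b$ by Lemma 3.

Each rounding enlarges the violation event by a set of probability at most $6\beta p(b)+3\xi$. The first and last ranges add at most $\zeta$ each, by (8) and (9). Thus, in all cases,

$$p(\mathbf b)\le(1+\varepsilon/3)\,p(b)+3\zeta+(1-p(b))\,\mathbb 1(\text{not tame}).$$

The mean of the last term is the probability in (10). Therefore

$$\mathrm E[p(\mathbf b)]\le(1+\varepsilon/3)\,\mathrm P(D_I>\sigma)+6\zeta .$$

Lemma 1 at the deadline $(1+\varepsilon)\sigma$ completes the proof, since $(1+\varepsilon/3)^2\le1+\varepsilon$ and $6\zeta(1+\varepsilon/3)\le\delta$. ∎

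**Lemma 5.** *For centered iid variables $Y_i$ and $\Delta,x>0$,*

$$\mathrm P\Big(\sup_{k\ge0}\{Y_1+\dots+Y_k-\Delta k\}>x\Big)\le C\,\mathrm E|Y_1|^3\,(\Delta x)^{-3/2}.$$

*Proof.* On this event there is a $j\ge0$ such that some partial sum with $k\le2^jx/\Delta$ exceeds $2^{j-1}x$. By Doob's inequality and Remark 1(iii), this has probability at most $C\,\mathrm E|Y_1|^3(2^j\Delta x)^{-3/2}$. Sum over $j$. ∎

**Proof of Theorem 3.** *A linear envelope for large deadlines.* We first find a slope $d$ and a number $1\le Q\le(\chi/\varepsilon)^C$, both independent of the servers, such that $Z=\sup_k(dk-A_k)$ satisfies

$$\mathrm P(Z>x)\le(Q\mu/x)^{3/2}\quad(x>0),\tag{11}$$

and such that $\mathrm E[R_I]\le\mu$ implies

$$\mathrm P(M_k>dk+Q\mu\text{ for some }k)\le\varepsilon .\tag{12}$$

By the Cauchy–Schwarz inequality, $v^4\le\mathrm E|T_1-a|\cdot\mathrm E|T_1-a|^3\le2a\chi v^3$. Hence $v\le2\chi a$.

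Suppose first that $\mu\ge\varepsilon a/2$. Apply Lemma 4 with $\zeta=\varepsilon/4$ and $h=4\chi^2\mu/\varepsilon\ge\chi v$, and put $d=a-2\eta$. Markov's inequality gives $\mathrm P(R_I>h)\le\zeta$. So, outside an event of probability $3\zeta$, for all $k$,

$$M_k\le dk+2h+\sup_j\{A_j-(a+\eta)j\}.$$

By Lemma 5, this supremum and $Z$ each exceed $x$ with probability at most $C\chi\,(v^2/(\eta x))^{3/2}$. Since $v^2/\eta=30h/\zeta^3$, both (11) and (12) follow.

Suppose next that $\mu<\varepsilon a/2$, and put $d=\mu/\varepsilon$. We have $M_k\le\sum_{i=0}^k\max_{n\in I}X_{n,i}$, and each summand has mean at most $\mathrm E[R_I]\le\mu$. Apply Remark 1(iv) with $\xi_i=\max_{n\in I}X_{n,i}-d$. It gives $\mathrm P(M_k>d(k+1)\text{ for some }k)\le\varepsilon$, and hence (12). Since $2d<a$,

$$dk-A_k\le(2d/a)(ak/2-A_k).$$

Lemma 5 and $v\le2\chi a$ now give $\mathrm P(Z>x)\le C\chi^4(d/x)^{3/2}$, and hence (11).

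*The list.* Put $\sigma_j=\varepsilon\mu(1+\varepsilon)^j$. Let $j_*$ be the least index with $\sigma_{j_*}\ge2Q^3\mu/\varepsilon^2$, and put $\delta=\varepsilon\mu/\sigma_{j_*}$. The families in $\bar{\mathcal L}$ have the following form.

- For $\sigma<\sigma_0$, the gate is $\psi_\sigma=0$.
- On each $[\sigma_j,\sigma_{j+1})$ with $0\le j<j_*$, the gate is a fixed member of the list of Thm. 2 for $(\sigma_{j-1},\varepsilon,\delta)$.
- For $\sigma\ge\sigma_{j_*}$, the gate is $\psi_\sigma=\mathbb 1(Z\le\sigma-Q\mu)$, which has order one.

Both $\varepsilon j_*$ and $\ln(1/\delta)$ are $O(\ln(\chi/\varepsilon))$, which gives (5).

*Accuracy.* The first range contributes $\varepsilon\mu$ to $\bar U$. In the second range, $U_\sigma(I,\psi)$ is nonincreasing in $\sigma$. So the best gate on each interval satisfies

$$U_\sigma(I,\psi_\sigma)\le(1+\varepsilon)\,\mathrm P\big(R_I>\sigma/(1+\varepsilon)^2\big)+\delta .$$

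In the third range let $F=\mathrm P(R_I\le\sigma\mid T)$. Where $\psi_\sigma=1$, (12) gives $F\ge1-\varepsilon$, and so $\ln(1/F)\le(1+2\varepsilon)(1-F)$. By (6),

$$U_\sigma(I,\psi_\sigma)\le\mathrm P(Z>\sigma-Q\mu)+(1+2\varepsilon)\,\mathrm P(R_I>\sigma).$$

By (11), the first term integrates to at most $2\varepsilon\mu$ over this range. In total,

$$\min_{\boldsymbol\psi}\bar U(I,\boldsymbol\psi)\le(1+2\varepsilon)(1+\varepsilon)^2\,\mathrm E[R_I]+4\varepsilon\mu\le\mathrm E[R_I]+11\varepsilon\mu .$$

Replace $\varepsilon$ by $\varepsilon/11$. ∎

**Proof of Theorem 4.** *Finite horizon.* Let $D_n^H$ be the supremum defining $D_n$, restricted to $k\le H$. Fix an eligible server and measure time in units of its mean service time $\bar x_n$. Put $\vartheta=\min(1,2/a)$ and $\Delta=\vartheta a-1\in[1/\kappa,1]$, and let

$$Y=X_{n,0}+\sup_{k\ge0}\Big\{\sum_{i=1}^k(X_{n,i}-\vartheta T_i)+\Delta k/2\Big\}.$$

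The centered steps have third absolute moment at most $C\kappa$. Lemma 5 and Markov's inequality give $\mathrm P(Y>y)\le C\kappa^{5/2}y^{-3/2}$.

The $k$-th term in the supremum defining $D_n$ is at most $Y-\Delta k/2$. Hence $D_n\le Y$, and $Y\le\Delta H/2$ implies $D_n=D_n^H\le H$. In the original units we obtain $\mathrm E[R_n]\le C\kappa^3\bar x_n$ and

$$\mathrm P(D_n\ne D_n^H)\le\frac{C\kappa^4}{\sqrt H},\qquad\mathrm E\big[R_n-\min(R_n^H,H\bar x_n)\big]\le\frac{C\kappa^4\bar x_n}{\sqrt H}.\tag{13}$$

Now define (2) using $D_n^H$, with every envelope set to $-\infty$ beyond $H$. By the proof of Thm. 1, this bounds the tail of $D_I^H=\max_{n\in I}D_n^H$.

The upper estimates of Thms. 2 and 3 remain valid for the truncated bounds. In Lemma 1, a truncated envelope still dominates for $k\le H$ and is violated less often. In the third range of Thm. 3, the probability $\mathrm P(R_I^H\le\sigma\mid T)$ is at least $F$, and it is at least $1-\varepsilon$ where the truncated gate equals one.

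*Estimating the weights.* Let $\tau\in(0,1)$. Replace each conditional probability $F_{n,\sigma}$ by $\max(F_{n,\sigma},\tau)$. This lowers the weights and raises any product of these probabilities by at most $\tau$. The bounds therefore stay valid after adding $\tau$.

The integrand of each weight now lies in $[0,\ln(1/\tau)]$ and is $1/\tau$-Lipschitz in $F_{n,\sigma}$. Sample arrival paths of length $H$, and estimate $F_{n,\sigma}$ on each path by sampling service times. By Hoeffding's inequality, all constants and weights, for all widths, can be estimated within $\tau/(N+1)$ with probability at least $9/10$. The number of paths needed is polynomial in $N$, $1/\tau$ and the logarithm of the list length. On this event, the estimated bound $\hat U(I,\psi)$ has error at most $\tau$ for all sets and gates simultaneously.

*Part (a).* Take $\tau=\delta/5$ and the list of Thm. 2 for $(\sigma,\varepsilon,\tau)$. Choose a polynomially large $H$ with $CN\kappa^4/\sqrt H\le\tau$. Then, for all $I$,

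$$\mathrm P\big(D_I>(1+\varepsilon)\sigma\big)\le\min_\psi\hat U(I,\psi)+3\tau\le(1+\varepsilon)\,\mathrm P(D_I>\sigma)+\delta .\tag{14}$$

For fixed $s$ and $\psi$, sorting the weights minimizes $\hat U(I,\psi)$ over $|I|=s$. We can therefore find a set $I_s$ that minimizes the middle term of (14). Call the minimum $B_s$. This settles the case of prescribed size.

For the budget, minimize $\sum_sf_sB_s$ over probability vectors with $\sum_ssf_s\le S^*$, and use $I_s$ with probability $f_s$. This linear program has an optimal solution with at most two positive entries. The width distribution of any admissible strategy is feasible for it, so (14) gives the claim.

*Part (b).* Fix $s$, and let $x$ be the $s$-th smallest mean service time among the eligible servers. The optimum $\mathrm{OPT}_s$ at this width lies in $[x,\bar\mu]$, where $\bar\mu=CN\kappa^3x$. Discard the servers whose mean exceeds $\bar\mu$, since no optimal set contains them.

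Take the union of the lists of Thm. 3 for $\mu=x,2x,4x,\dots$ up to $2\bar\mu$. One of these values lies in $[\mathrm{OPT}_s,2\,\mathrm{OPT}_s]$. Choose a polynomially large $H$ with $CN\kappa^4\bar\mu/\sqrt H\le\varepsilon x$, and stop the integrals at $\sigma=H\bar\mu$. By (13), the bounds on $\mathrm E[R_I]$ stay valid after adding $\varepsilon x$.

Estimate the integrals as above with $\tau=\varepsilon x/(H\bar\mu)$, drawing $\sigma$ uniformly from $[0,H\bar\mu]$ along with each arrival path. After adding $3\varepsilon x$, every estimated value is an upper bound on the corresponding $\mathrm E[R_I]$. The smallest is found by sorting and is at most $(1+6\varepsilon)\mathrm{OPT}_s$. Rescale $\varepsilon$ and use the same linear program.

*Part (c).* Each group sees renewal arrivals with inter-arrival law $A_g$. By Remark 1(iii), the parameter $\chi$ of this law can be taken to be $C\chi$. Thus (14) holds for every possible group, with a common list.

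Enumerate how many groups use each gate. There are at most $(g+1)^K$ possibilities. For each, minimizing the sum of the $g$ additive bounds is a minimum-cost assignment of servers to $gs$ positions. Keep the best solution, and average (14) over the groups. ∎

**Proof of Theorem 5.** *Encoding a graph.* Take a $d$-regular graph on $[N]$ with edges $e_1,\dots,e_m$, and a size $s$. Put

$$\alpha=\frac1{ms},\qquad y_j=(1+\alpha)^{j-m-1},\qquad x_0=2,\qquad x_j=x_{j-1}+\frac{y_j^{-s}}{3m}\quad(1\le j\le m).$$

Since $y_j^{-s}\le(1+\alpha)^{ms}<3$, all $x_j$ lie in $[2,3]$. Let the service time $X_n$ take values in $\{x_0,\dots,x_m\}$, with

$$\mathrm P(X_n\le x_{j-1})=y_j(1+\alpha)^{\mathbb 1(n\in e_j)}\quad(1\le j\le m).$$

These numbers are nondecreasing in $j$ and at most one. All data are rational and have polynomial length.

For $|I|=s$, let $Y_I=\max_{n\in I}X_n$, and let $e(I)$ count the edges inside $I$. Then

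$$\mathrm E[Y_I]=x_m-\frac1{3m}\sum_{j=1}^m(1+\alpha)^{|e_j\cap I|}=x_m-\frac{m+\alpha ds}{3m}-\Gamma\,e(I),\qquad\Gamma=\frac{\alpha^2}{3m}.\tag{15}$$

Let the arrival rate be $\varepsilon\le c_0\Gamma$, where $c_0$ is a small absolute constant, and put $\delta=\varepsilon^2$. The $k$-th term in the supremum defining $W_I$ is at most $3k-A_k$, and

$$\mathrm P(A_k<3k)\le(3\varepsilon k)^k/k!\le(9\varepsilon)^k .$$

Hence $\mathrm E[W_I]=O(\varepsilon)$, and the terms with $k\ge2$ are all nonpositive outside an event of probability $O(\varepsilon^2)$. Also, $R_I$ lies between $\max_{n\in I}X_{n,0}$ and $\max_{n\in I}X_{n,0}+W_I$. Consequently, for $\sigma\in[1,2]$,

$$\mathrm E[R_I]=\mathrm E[Y_I]+O(\varepsilon),\qquad\mathrm P(W_I>\sigma)=\varepsilon\big(\mathrm E[Y_I]-\sigma+O(\varepsilon)\big).\tag{16}$$

*Part (a).* Take $\varepsilon=c_0\Gamma$ and $\sigma=1$. The value $\kappa=6$ is valid for this instance. By (16), a set that meets either guarantee of Thm. 4 minimizes $\mathrm E[Y_I]$ up to $O(\varepsilon)$. The same holds for an exact minimizer of either objective. For small $c_0$, (15) shows that such a set maximizes $e(I)$.

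This decides whether the graph has a clique of size $s$. That problem is NP-hard for regular graphs, by taking complements in the independent set problem for cubic graphs [26].

*Part (b).* Use a perfect matching with $m$ edges, and let $s=m$. Then $\Gamma=1/(3m^5)$. Take $m$ to be the largest even integer with $\varepsilon\le c_0\Gamma$, so that $m$ is of order $\varepsilon^{-1/5}$. By (16), both ends of (4) equal $\varepsilon(\mathrm E[Y_I]-1+O(\varepsilon))$.

There are $\binom m{m/2}$ sets that are unions of $m/2$ edges. They share one value $y$ of $\mathrm E[Y_I]-1$. Suppose that one member $U$ of the list attains the minimum at two of them, $I\ne I'$. Choose an edge in $I\setminus I'$ and an edge in $I'\setminus I$, and exchange one endpoint of each between the two sets. The resulting sets $\tilde I,\tilde I'$ have size $m$ and contain $m/2-1$ edges each. Additivity, (4) and (15) give

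$$2\varepsilon\big(y+\Gamma-O(\varepsilon)\big)\le U(\tilde I)+U(\tilde I')=U(I)+U(I')\le2\varepsilon\big(y+O(\varepsilon)\big).$$

This is impossible for small $c_0$. The list therefore has at least $\binom m{m/2}\ge2^{m/2}$ members. ∎
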